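\documentclass[10pt,a4paper]{scrartcl}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Proj}{\mathsf{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\Res}{Res}
\DeclareMathOperator{\lct}{lct}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{On power-log laws for Gaussian multilinear forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Measuring a real tensor of order $N$ with a tensor product of independent standard Gaussian vectors gives a Gaussian multilinear form.
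For a rank-one tensor this is a product of $N$ Gaussian variables, whose cumulative distribution function (CDF) has a known power-log expansion.
We treat arbitrary tensors.
For unit norm and $0<t\le 1$, we determine the probability of an outcome in $[-t,t]$ up to a factor that depends only on $N$.
It is $t$ times $N-1$ logarithms, which stop growing when $t$ reaches the distances from the tensor to the tensor products of $N,N-1,\dots,2$ factors.
For a fixed tensor with $m$ irreducible factors of order at most $K$, where $K\ge2$, the probability is $t$ times a polynomial of degree $m-1$ in $\log(1/t)$, up to an error $O(t^{1+\beta})$ for every $\beta<1/(K-1)$.
This threshold is optimal.
Finally, we prove a Chernoff bound for the projection of a rank-one Gaussian tensor onto any proper subspace of $(\R^n)^{\otimes N}$.
In dimension $d$ its small-ball exponent is $d/n^{N-1}$, which is optimal in the worst case whenever it is an integer.

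\medskip
\noindent\textbf{Keywords:}
Gaussian chaos, product distribution, power-log expansion, small-ball probability, random tensor, Chernoff bound

\medskip
\noindent\textbf{AMS subject classifications:}
60E15, 60G15, 15A69, 62E17
\end{abstract}

\section{Introduction and motivation}

In tensor sensing with rank-one Gaussian measurements, a tensor $T\in\HH\coloneqq\R^{n_1}\otimes\dots\otimes\R^{n_N}$ is observed through independent copies of
\begin{equation}
X_T\coloneqq\langle T,\,g_1\otimes\dots\otimes g_N\rangle ,
\end{equation}
where the $g_i\in\R^{n_i}$ are independent standard Gaussian vectors.
To show that such measurements do not overlook $T$, one has to know how often $X_T$ is much smaller than the Frobenius norm $\norm T$.
This problem led Stojanac, Suess, and Kliesch~\cite{SSK} to the rank-one case, in which $X_T$ is a product of $N$ Gaussian variables~\cite{ST}.
They expanded the CDF in a power-log series, where the leading term of $\PP(|X_T|\le t)$ is a multiple of $t\log^{N-1}(1/t)$, and they derived Chernoff bounds for sums.
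However, even the difference of two rank-one tensors is usually not covered by this case.

For general $T$, the variable $X_T$ is called a decoupled Gaussian chaos.
Its large values are described by the two-sided estimates of Lata{\l}a~\cite{Lat}.
For its small values, the Carbery--Wright inequality~\cite{CW} gives a bound of order $t^{1/N}$, which Hu and Paouris~\cite{HP} improved to $t\log^{N-1}(1/t)$; see Refs.~\cite{Kos,AFY} for related bounds on polynomials.
These estimates are governed by the worst case, the product.
On the other hand, irreducible multilinear forms have rational singularities~\cite{Bri,BMW,Sar}, and such singularities lead to continuous densities~\cite{AA,Rei}.
This explains qualitatively why the logarithms can disappear, but it gives no explicit estimate in terms of $T$.
Reducibility also plays a role in the discrete Littlewood--Offord problem~\cite{JKSW}.

We prove three results.
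Theorem~\ref{thm:uniform} gives matching upper and lower bounds on $\PP(|X_T|\le t)$ for all tensors and all $t\le\norm T$, with constants that depend only on $N$.
Theorem~\ref{thm:expansion} extends the lowest order of the power-log series of Ref.~\cite{SSK} to every fixed tensor and identifies the optimal exponent of the remainder.
Theorem~\ref{thm:subspace} concerns the projection of $g_1\otimes\dots\otimes g_N$ onto an arbitrary subspace, which is the central quantity in the smoothed analysis of tensor decompositions~\cite{BCMV,Anari,Ver,HP}.
For Gaussian vectors and $d$-dimensional subspaces of $(\R^n)^{\otimes N}$ it gives the small-ball exponent $d/n^{N-1}$, which cannot be improved when it is an integer.

\subsection{Simple bound}

We begin by comparing an arbitrary tensor with a rank-one tensor.
Let $T_j$ be the tensor obtained by contracting the first $j$ modes of $T$ with $g_1,\dots,g_j$, and let $w_T\coloneqq T_{N-1}\in\R^{n_N}$.
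We write $M_j$ for the flattening of $T_{j-1}$ whose columns are indexed by mode $j$, so that $T_j=M_jg_j$.
The symbols $\gamma,\gamma_1,\gamma_2,\dots$ denote further independent standard Gaussian scalars, and $\Pi_j\coloneqq\gamma_1\cdots\gamma_j$.
Then $\EE X_T^2=\norm T^2$, and $X_T$ has the law of $\norm{w_T}\gamma$.
All norms are Euclidean, and $c,C>0$ are absolute constants that may change from line to line.
The argument for the following comparison is standard.

\begin{proposition}[Products are extremal]\label{prop:simple}
Let $\norm T=1$. For every convex $\varphi\colon(0,\infty)\to[0,\infty)$ and $j\le N$ we have $\EE\varphi(\norm{T_j}^2)\le\EE\varphi(\Pi_j^2)$. Moreover, for $t>0$,
\begin{equation}\label{eq:mgf}
\EE\,\e^{-X_T^2/t^2}\le\PP(|X_T|\le t)\le\sqrt2\,\EE\,\e^{-X_T^2/t^2}\le\sqrt2\,\PP(|\Pi_N|\le t).
\end{equation}
\end{proposition}

\begin{proof}
Given $g_1,\dots,g_{j-1}$, the ratio $\norm{T_j}^2/\norm{T_{j-1}}^2$ has the law of $\sum_a s_a\gamma_a^2$, where the $s_a$ are the squared singular values of $M_j/\norm{M_j}$ and sum to one.
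Jensen's inequality gives $\EE\varphi(\norm{T_j}^2)\le\EE\varphi(\norm{T_{j-1}}^2\gamma^2)$.
Since $v\mapsto\EE\varphi(v\gamma^2)$ is again convex, we can iterate.

Next, condition on $w_T$ and put $y=t^2/(2\norm{w_T}^2)$.
The conditional expectation of $\e^{-X_T^2/t^2}$ is $\sqrt{y/(1+y)}$.
Let $p$ be the conditional probability of $|X_T|\le t$.
Then $p^2$ is the Gaussian measure of a square, and comparison with its inscribed and circumscribed discs yields
\[
\frac{y}{1+y}\le1-\e^{-y}\le p^2\le1-\e^{-2y}\le\frac{2y}{1+y}.
\]
This proves the first two inequalities in \eqref{eq:mgf}.
For the third, take $\varphi(v)=\e^{-v/t^2}$ and apply the first inequality to $\Pi_N$.
\end{proof}

We record three consequences for $\norm T=1$ and $0<t\le1$:
\begin{equation}\label{eq:crude}
\EE\norm{T_j}^4\le3^j,\qquad
\PP(|X_T|\le t)\le2^N\sqrt t,\qquad
\PP(|X_T|\le t)\ge t/\sqrt3 .
\end{equation}
The first two use $\varphi(v)=v^2$ and $\varphi(v)=v^{-1/4}$, together with $\EE|\gamma|^{-1/2}<2$.
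The third is Jensen's inequality applied to $\EE\,\e^{-X_T^2/t^2}=t\,\EE(t^2+2\norm{w_T}^2)^{-1/2}$.

Hence the CDF computed in Ref.~\cite{SSK} bounds $\PP(|X_T|\le t)$ for every unit tensor, up to a factor $\sqrt2$.
Between this bound and $t/\sqrt3$ lie $N-1$ logarithms.
The next section determines which of them are present.

\section{Power-log laws for cumulative distribution functions}

We call a tensor a \emph{$k$-fold product} if it equals $S_1\otimes\dots\otimes S_k$ for some partition of the $N$ modes into $k$ non-empty blocks, where $S_a$ is an arbitrary tensor on the $a$-th block.
The blocks need not be intervals.
Define
\begin{equation}
\delta_k(T)\coloneqq\min\{\norm{T-S}: S\text{ is a $k$-fold product}\},\qquad k=2,\dots,N.
\end{equation}
Then $\delta_2\le\dots\le\delta_N\le\norm T$.
A non-zero tensor is \emph{irreducible} if it is not a $2$-fold product, that is, if no flattening along a non-trivial bipartition of the modes has rank one.
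Every non-zero tensor is a product of irreducible ones.
For $T\ne0$ we denote the density of $|X_T|$ by $p_T$.
It is non-increasing, and $p_T(0)=\sqrt{2/\pi}\,\EE\norm{w_T}^{-1}\in(0,\infty]$.
In particular, $\EE\norm{w_T}^{-1}$ does not depend on the numbering of the modes.

\begin{theorem}[Uniform power-log law]\label{thm:uniform}
Let $N\ge2$, $\norm T=1$, and $0<t\le1$. Set
\begin{equation}
\lambda_k\coloneqq\log\frac1{\max\{t,\delta_k(T)\}},\qquad
\Psi_T(t)\coloneqq t\prod_{k=2}^N(N+\lambda_k).
\end{equation}
Then
\begin{equation}\label{eq:uniform}
(c/N)^N\,\Psi_T(t)\le\PP(|X_T|\le t)\le C^N\,\Psi_T(t).
\end{equation}
\end{theorem}

The dimensions $n_i$ do not enter.
What matters is the number of factors in an approximation of $T$, rather than the number of summands.
For instance, a rank-one tensor and a product of two irreducible tensors both have a flattening of rank one, but their probabilities differ by a factor of order $\log^{N-2}(1/t)$.

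For a fixed tensor we obtain exact asymptotics.
Writing $g_i=(a_i,b_i)\in\R^2$, let $W_K$ be the tensor of order $K$ with $X_{W_K}=\sum_{i=1}^K b_i\prod_{j\ne i}a_j$.
It is irreducible, as all its non-trivial flattenings have rank two.

\begin{theorem}[Power-log expansion]\label{thm:expansion}
Let $K\ge2$ and $T=S_1\otimes\dots\otimes S_m$, where the $S_a$ are irreducible and of order at most $K$.
There is a polynomial $H_T$ of degree $m-1$ such that, for every $\beta<1/(K-1)$,
\begin{equation}\label{eq:expansion}
\PP(|X_T|\le t)=t\,H_T\bigl(\log(1/t)\bigr)+O(t^{1+\beta})\qquad\text{as }t\searrow0,
\end{equation}
with an implied constant depending on $T$ and $\beta$.
The leading coefficient of $H_T$ is the finite positive number $\prod_a p_{S_a}(0)/(m-1)!$.
For $T=W_K$, the estimate \eqref{eq:expansion} fails for every $\beta>1/(K-1)$.
\end{theorem}

\begin{remark}[The constants in Theorem~\ref{thm:uniform}]\label{rem:constants}
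Both constants in \eqref{eq:uniform} are optimal up to the values of $c$ and $C$.
For a rank-one tensor, $\PP(|X_T|\le t)/\Psi_T(t)$ tends to $(2/\pi)^{N/2}/(N-1)!$ as $t\searrow0$.
For the other side, consider
\[
X_T=a_1\cdots a_{N-1}\Bigl(a_N+\varepsilon b_N\sum_{j<N}b_j/a_j\Bigr).
\]
Every non-trivial flattening contains the submatrix $\operatorname{diag}(1,\varepsilon)$, so $\delta_k\ge\varepsilon$ for all $k$.
If $N\varepsilon\le|a_j|\le1$ and $|b_j|\le1$ for all $j<N$, then $\norm{w_T}\le\sqrt2\,|a_1\cdots a_{N-1}|$.
Hence $p_T(0)\ge c^N\log^{N-1}(1/(N\varepsilon))$.
Letting first $t$ and then $\varepsilon$ tend to zero, the ratio for $T/\norm T$ is asymptotically at least $c^N$.
\end{remark}

The upper bound in Theorem~\ref{thm:uniform} reduces to an estimate at the origin.

\begin{proposition}[Density at the origin]\label{prop:origin}
If $N\ge2$ and $T$ is irreducible with $\norm T=1$, then
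\[
\EE\norm{w_T}^{-1}\le C^N\prod_{k=2}^N\Bigl(N+\log\frac1{\delta_k(T)}\Bigr).
\]
\end{proposition}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:uniform}]
Add a new unit basis vector $e_0$ to every mode and put $T'=T+t\,e_0\otimes\dots\otimes e_0$, so that $1\le\norm{T'}\le\sqrt2$.
Restricting a $k$-fold product to the old coordinates gives a $k$-fold product, hence $\delta_k(T')\ge\delta_k(T)$.
Every non-trivial flattening of $T'$ is block diagonal, with largest singular value at most $1$ and squared norm $1+t^2$.
Hence also $\delta_k(T')\ge\delta_2(T')\ge t$, and $T'$ is irreducible.

We have $\norm{w_{T'}}^2=\norm{w_T}^2+t^2\Pi_{N-1}^2$ with $\Pi_{N-1}$ independent of $w_T$.
By \eqref{eq:mgf} and Jensen's inequality,
\[
\PP(|X_T|\le t)\le\sqrt2\,t\,\EE\bigl(\norm{w_T}^2+t^2\bigr)^{-1/2}\le\sqrt2\,t\,\EE\norm{w_{T'}}^{-1}.
\]
It remains to apply Proposition~\ref{prop:origin} to $T'/\norm{T'}$.
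\end{proof}

To prove the proposition, we integrate out one Gaussian vector at a time.
For a matrix $M$ with squared singular values $s_a$, let
\[
\Delta(M)\coloneqq\Bigl(\sum_{a<b}s_as_b\Bigr)^{1/2}.
\]
By the Cauchy--Binet formula, this is the norm of the vector of all $2\times2$ minors of $M$.
The case $\alpha=0$ of the next lemma says that one integration costs one logarithm.
The case $\alpha=1/4$ will show that it does not make the later logarithms much larger.

\begin{lemma}[One integration]\label{lem:step}
Let $g$ be a standard Gaussian vector and $M$ a matrix with $\norm M=1$ and $\sigma\coloneqq\Delta(M)>0$.
Let $P$ be a polynomial of degree at most two with values in a Euclidean space and $\EE\norm{P(g)}^2=1$.
There is an absolute constant $C_1$ such that, for $\alpha\in\{0,1/4\}$,
\[
\EE\biggl[\frac1{\norm{Mg}}\Bigl(\frac{\norm{Mg}^2}{\norm{P(g)}}\Bigr)^{\alpha}\biggr]\le C_1\log\frac\e\sigma .
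\]
\end{lemma}

\begin{lemma}[Order of integration]\label{lem:order}
Let $T$ be as in Proposition~\ref{prop:origin}.
The modes can be numbered so that $\mu_j\coloneqq(\EE\Delta(M_j)^2)^{1/2}$ is positive for all $j<N$ and
\[
\prod_{j=1}^{N-1}\Bigl(N+\log^+\frac1{\mu_j}\Bigr)\le C^N\prod_{k=2}^N\Bigl(N+\log\frac1{\delta_k(T)}\Bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:proofs}.

\begin{proof}[Proof of Proposition~\ref{prop:origin}]
Number the modes as in Lemma~\ref{lem:order}, and let $\EE_i$ denote the expectation conditional on $g_1,\dots,g_i$.
For $1\le j<N$ put
\[
\sigma_j=\frac{\Delta(M_j)}{\norm{T_{j-1}}^2},\qquad
\ell_j=\log\frac\e{\sigma_j},\qquad
Z_j=\frac{\norm{T_{j-1}}}{C_1\ell_j\norm{T_j}}.
\]
Non-zero polynomials vanish only on null sets, so these quantities and the $\rho_i$ below are almost surely positive and finite.
Note that $\ell_j\ge1$ depends only on $g_1,\dots,g_{j-1}$.
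Lemma~\ref{lem:step} with $\alpha=0$ gives $\EE_{j-1}Z_j\le1$.
Therefore, the measure $\dd Q=Z_1\cdots Z_{N-1}\,\dd\PP$ has mass at most one, and
\begin{equation}\label{eq:tilt}
\EE\norm{w_T}^{-1}=C_1^{N-1}\int\ell_1\cdots\ell_{N-1}\,\dd Q .
\end{equation}

Fix $j$ and define, for $0\le i<j$,
\[
\rho_i=\frac{\bigl(\EE_i\,\Delta(M_j)^2\bigr)^{1/2}}{\norm{T_i}^2},
\qquad\text{so that}\qquad\rho_0=\mu_j,\quad\rho_{j-1}=\sigma_j .
\]
Let $1\le i<j$ and fix $g_1,\dots,g_{i-1}$.
The minors of $M_j$ are quadratic in $g_i$.
Thus the numerator of $\rho_i$ is the norm of a quadratic polynomial in $g_i$, with values in a finite-dimensional space of vector-valued polynomials in $g_{i+1},\dots,g_{j-1}$ carrying the $L^2$ norm.
Its root mean square over $g_i$ is the numerator of $\rho_{i-1}$.
Lemma~\ref{lem:step} with $M=M_i/\norm{M_i}$ and $\alpha=1/4$ now gives
\[
\EE_{i-1}\bigl[Z_i\,(\rho_{i-1}/\rho_i)^{1/4}\bigr]\le1 .
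\]
We integrate out $g_{N-1},\dots,g_1$ in this order, using $\EE_{i-1}Z_i\le1$ for $i\ge j$ and the last inequality for $i<j$.
The result is $\int(\mu_j/\sigma_j)^{1/4}\,\dd Q\le1$.
By Markov's inequality,
\[
Q\bigl(\ell_j>1+\log^+(1/\mu_j)+u\bigr)\le\e^{-u/4}\qquad(u\ge0).
\]
Consequently, the $L^{N-1}(Q)$ norm of $\ell_j$ is at most $1+\log^+(1/\mu_j)+4(N-1)$.
H\"older's inequality in \eqref{eq:tilt} and Lemma~\ref{lem:order} finish the proof.
\end{proof}

We turn to the lower bound.
At scales well above $\delta_k$, the tensor $T$ can be replaced by a $k$-fold product, whose density grows at least like the $(k-1)$-th power of a logarithm.
To state this, put $A\coloneqq40N$ and $h_S(L)\coloneqq p_S(\e^{-L})$, which is non-decreasing in $L$.
The proof of the following lemma is in Appendix~\ref{app:proofs}.

\begin{lemma}[Growth of the density of a product]\label{lem:growth}
Let $S\in\HH$ be a $k$-fold product with $k\ge2$ and $1/2\le\norm S\le1$. For $L'\ge L\ge A$,
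\[
h_S(L')\ge\frac12\Bigl(\frac{L'+A}{L+A}\Bigr)^{k-1}h_S(L).
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:uniform}]
If $t>\e^{-A}$, then $\Psi_T(t)\le(41N)^{N-1}t$ and the claim follows from \eqref{eq:crude}.
So let $t\le\e^{-A}$.

We need two facts.
First, Chebyshev's inequality and \eqref{eq:crude} give $\PP(\e^{-A}<|X_T|\le2)\ge1/2$.
Since $p_T$ is non-increasing, $h_T(L)\ge1/4$ for all $L\ge A$.
Second, for non-zero tensors $S,S'$ and $s>0$,
\[
\PP(2s<|X_S|\le3s)\le\PP(s<|X_{S'}|\le4s)+\norm{S-S'}^2/s^2 .
\]
Hence $p_S(3s)\le3p_{S'}(s)+\norm{S-S'}^2/s^3$, and the choice $s=\e^{-L-2}$ yields
\begin{equation}\label{eq:stability}
h_S(L)\le3h_{S'}(L+2)+\norm{S-S'}^2\e^{3L+6}.
\end{equation}

Put $L_k=\max\{A,\lambda_k/2\}$ for $2\le k\le N$ and $L_{N+1}=A$.
This sequence is non-increasing. We claim that
\begin{equation}\label{eq:chain}
h_T(L_k)\ge\frac{r_k^{k-1}}{64}\,h_T(L_{k+1}),\qquad\text{where }r_k\coloneqq\frac{L_k+A}{L_{k+1}+A}.
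\end{equation}
If $L_k\le L_{k+1}+4$, then $r_k^{k-1}\le(1+2/A)^N\le2$, and monotonicity suffices.
Otherwise $L_k=\lambda_k/2$, so that $\delta_k\le\e^{-2L_k}$.
Let $S$ be a nearest $k$-fold product to $T$.
Then $\norm S^2=1-\delta_k^2\in[1/4,1]$.
For the pair $T,S$ and $L\le L_k-2$, the last term in \eqref{eq:stability} is at most $\e^{-L_k}\le\e^{-80}$.
Applying \eqref{eq:stability}, then Lemma~\ref{lem:growth}, and then \eqref{eq:stability} again, we obtain
\begin{align*}
h_S(L_{k+1}+2)&\ge\tfrac14h_T(L_{k+1})\ge\tfrac1{16},\\
h_S(L_k-2)&\ge\tfrac14r_k^{k-1}h_S(L_{k+1}+2),\\
h_T(L_k)&\ge\tfrac14h_S(L_k-2).
\end{align*}
In the second line, the shifts by $2$ cost at most a factor $(1-2/A)^N\ge1/2$.
This proves \eqref{eq:chain}.

Multiplying \eqref{eq:chain} over $k=2,\dots,N$, the powers telescope to
\[
h_T(L_2)\ge64^{-N}\prod_{k=2}^N\frac{L_k+A}{2A}\ge64^{-N}\prod_{k=2}^N\frac{N+\lambda_k}{160N}.
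\]
Since $L_2\le\log(1/t)$, we have $\PP(|X_T|\le t)\ge t\,p_T(t)\ge t\,h_T(L_2)$, as required.
\end{proof}

As in Refs.~\cite{ST,SSK}, the expansion in Theorem~\ref{thm:expansion} comes from a residue of the Mellin transform.
For a general tensor, one has to know how far this transform continues beyond its first pole.
This is the content of the next lemma.
Its proof in Appendix~\ref{app:proofs} combines a degeneration due to Christandl, Gesmundo, and Zuiddam~\cite{CGZ} with the semicontinuity of singularity exponents~\cite{DK}.

\begin{lemma}[Negative moments]\label{lem:negative}
If $T$ is irreducible of order $N\ge2$, then $\EE\norm{w_T}^{-p}<\infty$ for $0<p<N/(N-1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:expansion}]
We may assume $\beta>0$.
The variables $X_{S_a}$ are independent, so for $0<\operatorname{Re}s<1$,
\[
\mathcal M(s)\coloneqq\EE|X_T|^{-s}=\prod_{a=1}^m\frac{2^{-s/2}\,\Gamma\bigl(\frac{1-s}2\bigr)}{\sqrt\pi}\,\EE\norm{w_{S_a}}^{-s}.
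\]
By Lemma~\ref{lem:negative}, each expectation on the right is holomorphic in the strip $0<\operatorname{Re}s<K/(K-1)$ and bounded on closed substrips.
For a factor of order one this is clear, since $w_{S_a}=S_a$.
The Gamma function decays exponentially in the vertical direction, and its only pole in the strip is $s=1$.
Near this pole, the $a$-th factor is asymptotic to $p_{S_a}(0)/(1-s)$.
Mellin inversion and a shift of the contour to $\operatorname{Re}s=1+\beta$ give
\[
\PP(|X_T|\le t)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1/2}\mathcal M(s)\,t^s\,\frac{\dd s}s
=-\Res_{s=1}\Bigl[\frac{\mathcal M(s)\,t^s}s\Bigr]+O(t^{1+\beta}).
\]
The pole has order exactly $m$, and $-\Res_{s=1}[t^s(1-s)^{-j}]=t\log^{j-1}(1/t)/(j-1)!$.
This proves \eqref{eq:expansion} with the stated leading coefficient.

For $T=W_K$ the polynomial $H_T$ is the constant $p_T(0)$.
The function $x\mapsto\sqrt{2/\pi}\,x-\PP(|\gamma|\le x)$ vanishes at zero and is strictly increasing.
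Evaluating it at $t/\norm{w_T}$ shows that
\[
t\,p_T(0)-\PP(|X_T|\le t)\ge c\,\PP(\norm{w_T}\le t).
\]
Let $r=(t/2)^{1/(K-1)}$.
The event that $r/2\le|a_i|\le r$ for all $i<K$ has probability of order $r^{K-1}$.
Given such $a_i$, one entry of $w_T$ is $a_1\cdots a_{K-1}$, of modulus at most $t/2$.
The other is a centered Gaussian with standard deviation at most $\sqrt K\,r^{K-2}$, so it has modulus at most $t/2$ with probability at least of order $r$.
Hence $\PP(\norm{w_T}\le t)$ is at least of order $r^K$, that is, of order $t^{1+1/(K-1)}$.
\end{proof}

Theorem~\ref{thm:uniform} carries over to other distributions, and its upper bound also to polynomials that are affine in each block of variables.

\begin{corollary}[Log-concave vectors]\label{cor:logconcave}
With different absolute constants, \eqref{eq:uniform} remains true if the $g_i$ are replaced by independent centered log-concave vectors $\xi_i$ with identity covariance.
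The upper bound also holds for $\xi_i=(1,\eta_i)$, where the $\eta_i$ are such vectors.
\end{corollary}

\begin{proof}
For a unit vector $v$, the density bounds in Appendix~\ref{app:tools} show that $\PP(|\langle\xi_i,v\rangle|\le s)$ is comparable to $\min\{1,s\}$, and hence to $\PP(|\gamma|\le s)$.
Replace the $\xi_i$ by the $g_i$ one at a time, conditioning on all other vectors.
Each replacement changes the probability by at most an absolute factor.

For $\xi_i=(1,\eta_i)$ we need $\PP(|a+b\eta|\le s)\le Cs$ for $s\le1/2$, where $a^2+b^2=1$ and $\eta$ is a centered log-concave variable of variance one.
For $|b|\ge1/2$ this follows from the boundedness of the density.
For $0<|b|<1/2$ we have $|a|-s\ge1/3$, and the probability is at most $Cs|b|^{-1}\e^{-c/|b|}\le Cs$.
For $b=0$ it vanishes.
\end{proof}

\section{Moment generating functions and Chernoff bounds}

By \eqref{eq:mgf}, Theorem~\ref{thm:uniform} also determines the moment generating function $\EE\,\e^{-\theta X_T^2}$ for all $\theta\ge1$, up to the same kind of constants.
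This gives two-sided estimates for the lower tail of the energy of $M$ independent measurements.

\begin{corollary}[Independent measurements]\label{cor:sums}
Let $N\ge2$ and $\norm T=1$, and let $X_1,\dots,X_M$ be independent copies of $X_T$. For $0<t\le1$,
\[
\bigl[(c/N)^N\Psi_T(t)\bigr]^M\le\PP\Bigl(\sum_{j=1}^MX_j^2\le Mt^2\Bigr)\le\bigl[C^N\Psi_T(t)\bigr]^M .
\]
\end{corollary}

\begin{proof}
The probability is at least $\PP(|X_T|\le t)^M$.
By Chernoff's inequality with $\theta=1/t^2$ and by \eqref{eq:mgf}, it is at most $[\e\,\PP(|X_T|\le t)]^M$.
Now apply Theorem~\ref{thm:uniform}.
\end{proof}

The summands become dependent if $d$ orthonormal tensors are measured with the same sensing tensor $G\coloneqq g_1\otimes\dots\otimes g_N$.
The sum of squares is then $\norm{\Proj_FG}^2$, where $\Proj_F$ is the orthogonal projection onto their span $F$.

To describe what is known, let all $n_i=n$ and put $\kappa=d/n^{N-1}$.
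Hu and Paouris~\cite{HP} bound $\PP(\norm{\Proj_FG}\le t\sqrt d)$ by $t$ times logarithms.
The result of Anari et al.~\cite{Anari} gives the power $t^{(n-(n^N-d)^{1/N})/N}$, whose exponent is at most $\kappa/N$; see~\cite[Section~2.4]{HP}.
Concentration inequalities~\cite{Ver,BKW} give $\exp(-c_N(1-t)^2\kappa)$, which does not tend to zero with $t$.
These results allow more general distributions.
For Gaussian vectors we obtain the full exponent $\kappa$.

\begin{theorem}[Chernoff bound for arbitrary subspaces]\label{thm:subspace}
Let $n\coloneqq\min_in_i$ and $D\coloneqq n_1\cdots n_N$.
Let $F\subset\HH$ be a subspace of dimension $d$ with $1\le d<D$, and put $\kappa\coloneqq nd/D$. For $0<t\le1$,
\begin{equation}\label{eq:sphere}
\PP\Bigl(\norm{\Proj_FG}^2\le t^2\,\frac dD\,\norm G^2\Bigr)\le\bigl(t^2\e^{1-t^2}\bigr)^{\kappa/2}.
\end{equation}
For all fixed vectors $z_i\in\R^{n_i}$ and all $t>0$,
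\begin{equation}\label{eq:gauss}
\PP\Bigl(\bigl\lVert\Proj_F\bigl((g_1+z_1)\otimes\dots\otimes(g_N+z_N)\bigr)\bigr\rVert\le t\sqrt d\Bigr)
\le\Bigl(1-\frac dD\Bigr)^{-N}\bigl(\e^{(N+1)/2}\,t\bigr)^{\kappa}.
\end{equation}
If $\kappa$ is an integer, there is a subspace of dimension $d$ for which both probabilities, with $z_i=0$, are of order $t^\kappa$ as $t\searrow0$.
\end{theorem}

The right-hand side of \eqref{eq:sphere} is the classical bound for the projection of a single random unit vector onto a $\kappa$-dimensional subspace~\cite{DG}.
To prove it for tensors, we replace the moment generating function by a negative moment that can be bounded exactly.

\begin{lemma}[Determinant inequality]\label{lem:det}
Let $\Theta\coloneqq G/\norm G$ and $0<p\le\min_in_i$. Every positive definite operator $B$ on $\HH$ satisfies
\[
\EE\,\langle\Theta,B\Theta\rangle^{-p/2}\le(\det B)^{-p/(2D)} .
\]
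\end{lemma}

Integrals of this type occur in complex geometry in the study of stability thresholds~\cite{RTZ}, for which there is a product theorem~\cite{Zhu}.
Our proof in Appendix~\ref{app:proofs} is elementary and does not use these results.

\begin{proof}[Proof of Theorem~\ref{thm:subspace}]
Take $p=n$ and $B=I+(t^{-2}-1)\Proj_F$, so that $\det B=t^{-2d}$.
On the event in \eqref{eq:sphere} we have $\langle\Theta,B\Theta\rangle\le1+(1-t^2)d/D$.
By Markov's inequality and Lemma~\ref{lem:det}, its probability is at most
\[
\bigl(1+(1-t^2)d/D\bigr)^{n/2}\,t^{\kappa}\le\e^{(1-t^2)\kappa/2}\,t^\kappa .
\]
This is \eqref{eq:sphere}.
In particular, $\PP(\norm{\Proj_F\Theta}\le s\sqrt{d/D})\le(\sqrt\e\,s)^\kappa$ for all $s>0$.

For \eqref{eq:gauss}, fix all factors but one.
The event then says that the remaining factor lies in a symmetric convex set.
By Anderson's inequality, the shifts $z_i$ can be removed one at a time without decreasing the probability.
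Since $\norm G=\prod_i\norm{g_i}$ is independent of $\Theta$,
\[
\PP\bigl(\norm{\Proj_FG}\le t\sqrt d\bigr)\le(\sqrt\e\,t)^\kappa\prod_{i=1}^N\EE\Bigl(\frac{\norm{g_i}}{\sqrt{n_i}}\Bigr)^{-\kappa}.
\]
Chernoff's inequality for the $\chi^2$ distribution gives $\PP(\norm{g_i}\le s\sqrt{n_i})\le(\sqrt\e\,s)^{n_i}$.
Integrating this bound, the $i$-th expectation is at most $\e^{\kappa/2}n_i/(n_i-\kappa)\le\e^{\kappa/2}(1-d/D)^{-1}$.

Finally, let $\kappa$ be an integer and, say, $n_1=n$.
Take $F=E\otimes\R^{n_2}\otimes\dots\otimes\R^{n_N}$ with $\dim E=\kappa$.
Then $\norm{\Proj_FG}=\norm{\Proj_Eg_1}\prod_{i\ge2}\norm{g_i}$, and both probabilities are bounded below by a multiple of $t^\kappa$ for small $t$.
\end{proof}

\begin{remark}[Conditioning of the sensing matrix]
Consider the matrix whose rows are $M=D-d$ independent rank-one Gaussian tensors, with arbitrary fixed shifts as in \eqref{eq:gauss}.
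The distance of a row from the span of the others is at least the norm of its projection onto a $d$-dimensional subspace determined by the other rows.
The smallest singular value is at least the smallest such distance divided by $\sqrt M$.
It therefore exceeds $t\sqrt{d/M}$, except with probability at most $M$ times the right-hand side of \eqref{eq:gauss}.
\end{remark}

\section{Conclusion and outlook}

The logarithms in the distribution of a product of Gaussian variables count tensor factors.
For an arbitrary tensor, the $(k-1)$-th logarithm grows down to the scale at which the tensor can be distinguished from a $k$-fold product.
This determines the CDF near the origin up to a factor depending only on $N$.
Rank-one tensors are extremal for the number of logarithms, and the tensors $W_K$ are extremal for the exponent of the remainder.
For projections onto subspaces, the worst-case exponent is attained by restricting a single mode, whenever $\kappa$ is an integer.

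Several questions remain.
By Remark~\ref{rem:constants}, an estimate that is sharp up to $C^N$ requires a finer expression than $\Psi_T$.
Our proof gives no effective constant in \eqref{eq:expansion}, and we do not claim that the exponent in Theorem~\ref{thm:subspace} is optimal for non-integer $\kappa$.
Finally, all our estimates concern a fixed tensor or subspace, and they do not by themselves provide a recovery algorithm.

\appendix
\section*{Appendices}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

Appendix~\ref{app:tools} states the results that we take from the literature.
Appendix~\ref{app:proofs} contains the proofs of all lemmas.

\subsection{Background on anti-concentration and singularity exponents}\label{app:tools}

\begin{itemize}
\item \emph{Carbery--Wright inequality}~\cite[Theorem~8]{CW}.
If $g$ is a standard Gaussian vector and $P$ is a polynomial of degree at most two with values in a normed space and $\EE\norm{P(g)}^2=1$, then $\PP(\norm{P(g)}\le v)\le C\sqrt v$ for all $v>0$.

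\item \emph{Hardy--Littlewood inequality}.
For non-negative random variables $Y,Z$ with decreasing rearrangements $Y^*,Z^*$ on $(0,1)$, one has $\EE YZ\le\int_0^1Y^*Z^*$.

\item \emph{Anderson's inequality}.
For a centered Gaussian vector $g$, a symmetric convex set $\mathcal K$, and a fixed vector $z$, one has $\PP(g+z\in\mathcal K)\le\PP(g\in\mathcal K)$.

\item \emph{Log-concave densities} (see, e.g., Ref.~\cite{LV}).
Marginals of log-concave vectors are log-concave.
The density of a centered log-concave variable of variance one is at least $c$ on $[-c,c]$ and at most $C\e^{-c|x|}$ at every $x$.

\item \emph{Semicontinuity}.
For a non-zero polynomial map $u\colon\CC^r\to\CC^s$, let $\lct(u)$ be the supremum of all $p\ge0$ such that $\norm u^{-2p}$ is integrable near $0$.
If $u_\nu\to u\ne0$ locally uniformly, then
\begin{equation}\label{eq:semicont}
\liminf_{\nu\to\infty}\lct(u_\nu)\ge\lct(u).
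\end{equation}
This is~\cite[Main Theorem~0.2]{DK} for the plurisubharmonic functions $\log\norm{u_\nu}$, which converge to $\log\norm u$ in $L^1_{\mathrm{loc}}$.

\item \emph{Real and complex thresholds} (cf.\ Ref.~\cite{Sai}).
If $u$ has real coefficients and $0<p<\lct(u)$, then $\norm u^{-p}$ is integrable near $0\in\R^r$.
Indeed, by Hironaka's theorem the ideal generated by the components of $u$ has a log resolution defined over $\R$.
Near each real point above $0$ there are real coordinates in which $\norm u$ and the Jacobian are comparable to $\prod_i|y_i|^{a_i}$ and $\prod_i|y_i|^{b_i}$, also for complex $y$.
Both the complex and the real integrability condition then read $b_i-pa_i>-1$ for all $i$.
\end{itemize}

\subsection{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The variable $q=\norm{Mg}^2$ has the law of $\sum_as_a\gamma_a^2$, where $\sum_as_a=1$ and $\sum_{a<b}s_as_b=\sigma^2\le1$.
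Since $\prod_a(1+s_a/v)\ge1/v+\sigma^2/v^2$, Chernoff's inequality gives
\[
\PP(q\le v)\le\sqrt\e\;\EE\,\e^{-q/(2v)}=\sqrt\e\,\prod_a(1+s_a/v)^{-1/2}\le\sqrt\e\,\min\{\sqrt v,v/\sigma\}.
\]
Hence the $u$-quantile of $q$ is at least $u\max\{u,\sigma\}/\e$.
By the Carbery--Wright inequality, the $u$-quantile of $\norm{P(g)}$ is at least $cu^2$.
The Hardy--Littlewood inequality now yields
\[
\EE\bigl[q^{\alpha-1/2}\norm{P(g)}^{-\alpha}\bigr]
\le C\int_0^1\bigl(u\max\{u,\sigma\}\bigr)^{\alpha-1/2}u^{-2\alpha}\,\dd u
=C\Bigl(\frac1{1/2-\alpha}+\log\frac1\sigma\Bigr).\qedhere
\]
\end{proof}

For Lemma~\ref{lem:order} we need a way to detect approximate factorizations from pairs of modes.
For $i\ne j$, let $M_{ij}$ be the random $n_i\times n_j$ matrix obtained by contracting all other modes of $T$ with their Gaussian vectors, and put $\omega_{ij}\coloneqq(\EE\Delta(M_{ij})^2)^{1/2}$.

\begin{lemma}[From pairs to partitions]\label{lem:pairs}
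Let $\norm T=1$, and consider a partition of the modes into $k\ge2$ blocks.
If $\omega_{ij}\le\omega$ whenever $i$ and $j$ lie in different blocks, then $\delta_k(T)\le C^N\omega$.
\end{lemma}

\begin{proof}
It suffices to treat $\omega>0$.
Let $M$ be a matrix, and let $x,x',y,y'$ be independent random vectors whose second moment matrices are identities.
Expanding the square gives
\begin{equation}\label{eq:minor}
\EE\bigl[(x^\top My)(x'^\top My')-(x^\top My')(x'^\top My)\bigr]^2=2\norm M^4-2\operatorname{tr}\bigl[(MM^\top)^2\bigr]=4\Delta(M)^2 .
\end{equation}

Let $I=\{i_1,\dots,i_a\}$ be a block with complement $\{j_1,\dots,j_b\}$, and let $\Delta_I\le1$ be the value of $\Delta$ on the corresponding flattening of $T$.
We first show that $\Delta_I\le C^N\omega$, assuming $\Delta_I>0$.
Take independent copies $g_i'$ of the $g_i$.
For $0\le u\le a$ and $0\le v\le b$, let $X_{uv}$ be $X_T$ with $g_i$ replaced by $g_i'$ for $i\in\{i_1,\dots,i_u,j_1,\dots,j_v\}$.
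Put
\[
R=X_{00}X_{ab}-X_{a0}X_{0b},\qquad R_{uv}=X_{u-1,v-1}X_{uv}-X_{u-1,v}X_{u,v-1}\quad(u,v\ge1).
\]
By \eqref{eq:minor}, $\EE R^2=4\Delta_I^2$ and $\EE R_{uv}^2=4\omega_{i_uj_v}^2\le4\omega^2$.
Moreover, $R$ is a multilinear form in the $2N$ vectors $g_i,g_i'$, so \eqref{eq:crude} applies to it.
For $0<\vartheta<1$, the probability that at least one of the inequalities
\[
\vartheta\le|X_{uv}|\le1/\vartheta,\qquad|R_{uv}|\le\omega/\vartheta,\qquad|R|\ge2\vartheta\Delta_I
\]
fails is at most $N^2(2^N\sqrt\vartheta+5\vartheta^2)+4^N\sqrt\vartheta$.
This is less than one for $\vartheta=C_2^{-N}$ with a large absolute constant $C_2$.
Fix an outcome for which all the inequalities hold.
Telescoping in both indices,
\[
1+\frac R{X_{a0}X_{0b}}=\prod_{u=1}^a\prod_{v=1}^b\Bigl(1+\frac{R_{uv}}{X_{u-1,v}X_{u,v-1}}\Bigr).
\]
If $N^2\omega\le\vartheta^3$, the product differs from one by at most $2N^2\omega/\vartheta^3$.
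Then $|R|\le2N^2\omega/\vartheta^5$, and so $\Delta_I\le N^2\omega/\vartheta^6$.
If $N^2\omega>\vartheta^3$, the same bound holds because $\Delta_I\le1$.

Let $s_1\ge s_2\ge\dots$ be the squared singular values of this flattening.
Let $\Proj_I$ project the modes in $I$ onto a leading singular vector and act as the identity on the others. Then
\[
\norm{T-\Proj_IT}^2=1-s_1\le1-\sum_rs_r^2=2\Delta_I^2 .
\]
The projections for the $k$ blocks commute, and applying all of them to $T$ gives a $k$-fold product.
Hence $\delta_k(T)^2\le\sum_I2\Delta_I^2$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Choose a spanning tree of maximal total weight in the complete graph on the modes with weights $\omega_{ij}$.
Denote its edge weights by $\tau_2\le\dots\le\tau_N$.
Deleting the $k-1$ lightest edges leaves $k$ components.
If $i$ and $j$ lie in different components, the tree path between them contains a deleted edge, and maximality gives $\omega_{ij}\le\tau_k$.
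By Lemma~\ref{lem:pairs}, $\tau_k\ge C^{-N}\delta_k(T)>0$.

Number the modes by removing leaves from the tree one at a time.
Every $j<N$ is then joined by a tree edge to exactly one $i>j$, and every edge arises once in this way.
It remains to show that
\begin{equation}\label{eq:mu}
\omega_{ij}^2\le3^N\mu_j^2\qquad\text{for }i>j .
\end{equation}
Condition on $g_1,\dots,g_{j-1}$ and use the singular value decomposition to write $T_{j-1}=\sum_ae_a\otimes U_a$, with orthonormal $e_a\in\R^{n_j}$ and orthogonal tensors $U_a$.
In the basis $(e_a)$, the rows of $M_{ji}$ are the vectors $u_a$ obtained by contracting $U_a$ in all modes except $i$.
Therefore $\Delta(M_{ji})^2\le\sum_{a<b}\norm{u_a}^2\norm{u_b}^2$.
By the Cauchy--Schwarz inequality and the fourth moment bound in \eqref{eq:crude}, the conditional expectation of this sum is at most
\[
3^N\sum_{a<b}\norm{U_a}^2\norm{U_b}^2=3^N\Delta(M_j)^2 .
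\]
Taking expectations proves \eqref{eq:mu}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
A coordinate of a uniform point on the unit sphere in $\R^3$ is uniform on $[-1,1]$.
Hence $|\gamma|$ has the law of a uniform variable on $[0,1]$ times an independent positive variable.
Applying this to each of the $k$ independent factors of $X_S$, we can write $|X_S|$ in law as $U_1\cdots U_kV$, with all variables independent and the $U_a$ uniform on $[0,1]$.
Here $\EE V^2=3^k\norm S^2\le3^N$, and $V$ stochastically dominates $|X_S|$.
The product $U_1\cdots U_k$ has density $\log^{k-1}(1/x)/(k-1)!$ on $(0,1)$.
With $v=\log V$, it follows that
\begin{equation}\label{eq:khinchin}
(k-1)!\,h_S(L)=\EE\bigl[\e^{-v}(L+v)_+^{k-1}\bigr].
\end{equation}

By Markov's inequality and \eqref{eq:crude}, $\PP(|v|>A/4)\le3^N\e^{-20N}+2^{N+1/2}\e^{-5N}\le1/2$.
So the event $|v|\le A/4$ contributes at least $\frac12\e^{-A/4}(L-A/4)^{k-1}$ to \eqref{eq:khinchin}.
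The integrand is decreasing for $v\ge A$, so the event $v>A$ contributes at most $\e^{-A}(L+A)^{k-1}$.
For $L\ge A$, the ratio of the second quantity to the first is at most $2\e^{-30N}(8/3)^N\le1$.
Thus the event $-L<v\le A$ carries at least half of \eqref{eq:khinchin}.
On this event $(L'+v)/(L+v)\ge(L'+A)/(L+A)$, and the claim follows from \eqref{eq:khinchin} at $L'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:negative}]
We first recall why $T$ degenerates to $W_N$ over $\CC$; this fact is due to Ref.~\cite{CGZ}.
Let $f(x_1,\dots,x_N)$ be the complex multilinear form with coefficients $T$.
Factors of a multihomogeneous polynomial are multihomogeneous, so a non-trivial factorization of $f$ would give a flattening of rank one.
Hence $f$ is an irreducible polynomial.

For every $i$, choose $y_i\in\CC^{n_i}$ such that the polynomial $f_i$, obtained from $f$ by substituting $y_i$ for $x_i$, is non-zero.
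Each $f_i$ has smaller degree than $f$, so $f$ does not divide $f_1\cdots f_N$.
By the Nullstellensatz, there is a point $x$ with $f(x)=0$ and all $f_i(x)\ne0$.
Rescale the $y_i$ so that $f_i(x)=1$.
As $N\ge2$, all $x_i$ are non-zero, and $f(x)=0$ shows that $x_i$ and $y_i$ are linearly independent.
Complete them to a basis $x_i,y_i,z_{i3},\dots,z_{in_i}$ of $\CC^{n_i}$.

Let $S_\varepsilon$ be the coefficient tensor of $\varepsilon^{-1}f$ in the bases $x_i,\varepsilon y_i,\varepsilon^2z_{i3},\dots,\varepsilon^2z_{in_i}$.
As $\varepsilon\to0$, it converges to $W_N$, padded with zeros.
Regard $w_S$ as a polynomial map in the first $N-1$ vectors.
Its threshold is invariant under invertible linear maps in each mode, so \eqref{eq:semicont} gives
\[
\lct(w_T)=\lct(w_{S_\varepsilon})\ge\lct(w_{W_N}).
\]

To bound the last threshold, let $a_i,b_i$ be independent standard complex Gaussians, and put $P=|a_1\cdots a_{N-1}|$ and $\Sigma=\sum_{i<N}|a_i|^{-2}\ge P^{-2/(N-1)}$.
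Given the $a_i$, the variable $\norm{w_{W_N}}^2$ has the law of $P^2(1+\Sigma E)$, where $E$ is a standard exponential variable.
For $p>1$ we have $\int_0^\infty(1+\Sigma u)^{-p}\,\dd u=1/((p-1)\Sigma)$, and therefore
\[
\EE\norm{w_{W_N}}^{-2p}\le\frac1{p-1}\,\EE\,P^{-2p+2/(N-1)} .
\]
This is finite for $p<N/(N-1)$. Hence $\lct(w_T)\ge N/(N-1)$.

By the comparison of real and complex thresholds, $\norm{w_T}^{-p}$ is integrable near the real origin for $0<p<N/(N-1)$.
As $w_T$ is homogeneous, polar coordinates show that it is also integrable against the Gaussian measure.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
We have $\Theta=\theta_1\otimes\dots\otimes\theta_N$ with independent uniform unit vectors $\theta_i$.
For a positive definite $r\times r$ matrix $B$ and a uniform unit vector $\theta\in\R^r$, computing the volume of an ellipsoid in polar coordinates gives $\EE\langle\theta,B\theta\rangle^{-r/2}=(\det B)^{-1/2}$.
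By Jensen's inequality,
\begin{equation}\label{eq:onemode}
\EE\langle\theta,B\theta\rangle^{-p/2}\le(\det B)^{-p/(2r)}\qquad(0<p\le r).
\end{equation}
This is the case $N=1$.

For $N\ge2$, put $r=n_1$ and $\Theta'=\theta_2\otimes\dots\otimes\theta_N$.
View $B$ as an $r\times r$ block matrix and take a Cholesky factorization $B=U^\top U$, where $U$ is block upper triangular with diagonal blocks $U_1,\dots,U_r$.
The matrices $B_a=U_a^\top U_a$ are positive definite of size $D/r$, and $\prod_a\det B_a=\det B$.

Given $\Theta'$, we have $\langle\Theta,B\Theta\rangle=\langle\theta_1,\Lambda\theta_1\rangle$, where $\Lambda$ is the Gram matrix of the vectors $v_a=U(e_a\otimes\Theta')$.
The $a$-th block of $v_a$ is $U_a\Theta'$, while the $a$-th blocks of $v_1,\dots,v_{a-1}$ vanish.
So $v_a$ has distance at least $\norm{U_a\Theta'}$ from the span of its predecessors, and $\det\Lambda\ge\prod_a\langle\Theta',B_a\Theta'\rangle$.
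Using \eqref{eq:onemode}, H\"older's inequality, and induction on $N$, we conclude that
\begin{align*}
\EE\langle\Theta,B\Theta\rangle^{-p/2}
&\le\EE\prod_{a=1}^r\langle\Theta',B_a\Theta'\rangle^{-p/(2r)}
\le\prod_{a=1}^r\Bigl(\EE\langle\Theta',B_a\Theta'\rangle^{-p/2}\Bigr)^{1/r}\\
&\le\prod_{a=1}^r(\det B_a)^{-p/(2D)}=(\det B)^{-p/(2D)} .\qedhere
\end{align*}
\end{proof}

\end{document}
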